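# INDUCTIVE INFERENCE BY ITERATIVELY WORKING STRATEGIES FROM REPEATED EXAMPLES

Claude

*Autonomous unpublished manuscript*

### Abstract

An iteratively working strategy infers a recursive function from its last hypothesis and a window of the last $n$ input-output examples. We ask how its power depends on the number of times an example may occur when the examples come in arbitrary order. If the finite window length may be chosen freely, there are exactly four cases, of strictly decreasing power: no repetition, at most $r$ occurrences for a fixed $r\ge2$, finitely many occurrences, and unrestricted repetition. Thus a longer window can compensate for raising the bound from two to any finite number, but not for raising it from one to two. The hierarchy in $n$ is infinite in the first two cases, has two levels in the third and collapses in the fourth. The window needed to pass from a finite bound $r$ to a finite bound $r'$ is determined exactly when $r'$ divides $r$, and within a factor of ten when $n>r\ge2$. The results also hold with anomalies.

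## 1. Introduction

This paper is concerned with identification of recursive functions in the limit [3, 7]. A *strategy* reads the examples $(x,f(x))$ of a recursive function $f$ one at a time and answers each with a program, called a *hypothesis*. It succeeds if its hypotheses settle on a program for $f$, or on a program with a permitted number of errors, called *anomalies* [6]. An *iteratively working* strategy [10, 16] computes each hypothesis from the preceding one and the current example alone.

Miyahara [13] allowed such a strategy to consult its last $m$ hypotheses and the last $n$ examples. He proved that $m$ is immaterial, and observed that his coding argument does not apply to $n$. In his types $ITE^{arb}_{m,n}$ the examples arrive in arbitrary order, but each arrives exactly once. In language learning from texts an example may be repeated at will, and there a window of recent examples is known to add nothing [15]. This raises the question of how much repetition it takes to destroy the value of a window, and whether a longer window can make up for the loss.

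Several related matters have been studied. Lange and Zeugmann [12] and Case et al. [4] considered strategies which choose the examples they store. Jain et al. [9] investigated one-one and fat texts for iterative learners which see a single example. Kleinberg et al. [11] used finitely repeating enumerations for memoryless language generation, and showed that a sliding window does not improve a worst-case density of generation even without repetition. Miyahara returned to iterative strategies in a note [14] which we have not been able to consult, so we claim no priority for the hierarchy in $n$ in the repetition-free case. We know of no earlier comparison of window lengths under different bounds on repetition.

In this paper we carry out this comparison. Let $ITE(r)$ be the identification type of strategies with some finite window when every example occurs at most $r$ times. Let $r=*$ stand for finite repetition and $r=\infty$ for unrestricted repetition. We prove
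$$IT^{arb}=ITE(\infty)\subsetneq ITE(*)\subsetneq\cdots=ITE(4)=ITE(3)=ITE(2)\subsetneq ITE(1).$$
The last inclusion is strict in a strong sense. Some set of functions is identifiable with a window of length two if no example is repeated, but with no window at all, even with finitely many anomalies, if an example may occur twice. We also bound from both sides the window needed to pass from one finite bound to another. Section 3 gives the simulations, Section 4 the separations, and Section 5 the resulting hierarchies.

## 2. Preliminaries

We fix our notation and recall two known results.

Let $N=\{0,1,2,\dots\}$, let $\mathcal R$ be the set of total recursive functions, and let $(\varphi_i)_{i\in N}$ be an acceptable numbering. Finite objects are identified with their codes under an effective coding $\langle\cdots\rangle$, and $f[k]:=\langle f(0),\dots,f(k)\rangle$. A sequence of numbers is regarded as a function on an initial segment of $N$. For $a\in N\cup\{*\}$, $\varphi_p=^af$ means that $\varphi_p$ is undefined or differs from $f$ on at most $a$ arguments (finitely many if $a=*$). A set $U\subseteq\mathcal R$ is in $EX^a$ iff there is a partial recursive $M$ such that, for each $f\in U$, the numbers $M(f[k])$ are all defined and converge to some $p$ with $\varphi_p=^af$.

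DEFINITION 2.1. Let $r\in\{1,2,\dots\}\cup\{*,\infty\}$. An *$r$-presentation* of $f$ is a sequence of examples of $f$ in which every example occurs at least once and at most $r$ times. For $r=*$ each example occurs finitely often, and for $r=\infty$ there is no upper restriction.

DEFINITION 2.2. Let $n\ge1$. An *$n$-strategy* is a partial recursive function $S$ which is run on a sequence $z_1z_2\cdots$ of examples by
$$h_0:=0,\qquad h_k:=S(h_{k-1},\,z_{\max(1,k-n+1)}\cdots z_k).$$
The second argument is the *window*. We write $U\in ITE^a_n(r)$ iff there is an $n$-strategy such that, for every $f\in U$ and every $r$-presentation of $f$, all $h_k$ are defined and converge to some $p$ with $\varphi_p=^af$. We put $ITE^a(r):=\bigcup_{n\ge1}ITE^a_n(r)$, and may omit $a$ when it is $0$.

In the notation of [13], $ITE_n(1)=ITE^{arb}_{1,n}$ and $ITE_1^a(1)=IT^{arb,a}$. The types grow with $n$ and $a$, and shrink as $r$ passes through $1,2,\dots,*,\infty$. A strategy which identifies $f$ from $r$-presentations is defined on every finite word of examples of $f$ which respects the bound $r$, since such a word begins an $r$-presentation.

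The *configuration* of an $n$-strategy consists of its current hypothesis and the last $n-1$ examples read (all of them, if there are fewer). It determines the future behaviour of the strategy. We say that $S$ is *quiet* on a word $u$ from a configuration if, in reading $u$ from there, all its computations are defined and its hypothesis never changes.

THEOREM 2.1. (Miyahara [13]) *$ITE^{arb}_{m,n}=ITE^{arb}_{1,n}$ for all $m,n\ge1$.*

For this reason we use only the last hypothesis. We also borrow the padding device from the proof of this theorem. There is an injective recursive $c$, never taking the value $0$, with $\varphi_{c(i,x)}=\varphi_i$. Hence a strategy may be described by a finite *state* $x$ which effectively determines a conjectured program $i$. It outputs $c(i,x)$ and reads the hypothesis $0$ as the initial state. We must then show that the state converges.

The second result is a form of the non-union theorem. We include its short proof.

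THEOREM 2.2. (Barzdin [2], Blum and Blum [3]) *Let*
$$U_0:=\{w\in\mathcal R\mid\varphi_{w(0)}=w\},\qquad U_1:=\{w\in\mathcal R\mid w(x)=0\text{ for almost all }x\}.$$
*Then $U_0\cup U_1\notin EX^*$.*

PROOF. Suppose that $M$ identifies the union. By the recursion theorem we define $\varphi_e$ in stages, starting with the sequence $(e)$. Given the sequence $\rho$ defined so far, search for $i$ and $x\ge|\rho|+i$ with $\varphi_{M(\rho0^i)}(x)=0$. The search succeeds because $M$ identifies $\rho0^\infty$. Replace $\rho$ by $\rho0^{x-|\rho|}1$. Then $\varphi_e\in U_0$, and any limit of the hypotheses of $M$ on $\varphi_e$ has infinitely many anomalies. $\square$

## 3. Simulations between Bounds on Repetition

We begin with the inclusions obtained by inserting or deleting copies of examples. Part (3) below is known in substance. For the collapse of the window see [15]. The device of ignoring data which have already caused a change is that of the canny learners of Case and Moelius [5].

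THEOREM 3.1. *Let $a\in N\cup\{*\}$ and $n,n'\ge1$.*

(1) *If $r'\le r$ are finite and $n-1\le\lfloor r/r'\rfloor(n'-1)$, then $ITE_n^a(r)\subseteq ITE^a_{n'}(r')$.*

(2) $ITE^a_n(*)\subseteq ITE_2^a(*)$.

(3) *$ITE_n^a(\infty)=ITE_1^a(r)=IT^{arb,a}$ for every $r$.*

PROOF. Let $S$ witness membership in the type to be simulated.

(1) Put $q:=\lfloor r/r'\rfloor$. The new strategy passes each incoming example to $S$ exactly $q$ times and outputs the resulting hypothesis. This turns an $r'$-presentation into an $r$-presentation. Since $q(n'-1)\ge n-1$, a window of length $n'$ determines all the windows which $S$ needs.

(2) Do the same with $q:=\max(1,n-1)$ and $n'=2$.

(3) To show $ITE^a_n(\infty)\subseteq ITE^a_1(\infty)$, store the first example $z$ and pass $z^{n-1}$ to $S$. Then pass each incoming example $y$ as $yz^{n-1}$. The state consists of $z$ and the hypothesis of $S$, and it converges.

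It remains to show $ITE_1^a(1)\subseteq ITE^a_1(\infty)$. Use states $(h,D)$, starting with $(0,\emptyset)$ and conjecturing $h$. On an example $y$, keep the state if $y\in D$ or $S(h,y)=h$. Otherwise pass to $(S(h,y),D\cup\{y\})$. For $y\notin D$ the value $S(h,y)$ is defined, because the members of $D$ in order of entry, followed by $y$, form a repetition-free word on which $S$ makes this computation.

For each example retain the occurrence at which it entered $D$, or its first occurrence if it never entered. The retained occurrences form a $1$-presentation on which $S$ makes exactly the changes of hypothesis made by the new strategy. Hence the state converges and its conjecture is correct. $\square$

Next we pass to a larger finite bound on repetition. We need a selection lemma. Hall's theorem is used in the same way by An, Kleinberg and Shmoys [1] to shortcut closed walks.

LEMMA 3.2. *Let $Z$ be a finite or infinite sequence in which no item occurs more than $s$ times, and let $n\ge1$. Positions of $Z$ can be selected so that every item of $Z$ occupies exactly one selected position, and any $2sn$ consecutive positions include at least $2n-1$ selected ones.*

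PROOF. Cut $Z$ into consecutive blocks of length $s$, disregarding an incomplete last block. Any $j$ blocks contain at least $j$ different items. By Hall's theorem for arbitrary families of finite sets [8], the blocks have distinct representatives. In each block select one position of its representative, and select the first position of every item which represents no block. Any $2sn$ consecutive positions contain at least $2n-1$ whole blocks. $\square$

THEOREM 3.3. *$ITE^a_n(2)\subseteq ITE^a_{2sn}(s)$ for all $a\in N\cup\{*\}$ and all finite $n,s\ge1$.*

PROOF. By Theorem 3.1 (3) we may assume $n\ge2$. Let $S$ witness $U\in ITE_n^a(2)$, and put $K:=2sn$. We describe a strategy $T$ on an $s$-presentation of $f\in U$, and check at the end that a window of length $K$ suffices.

*The strategy.* $T$ works in rounds. During a round it holds a configuration $\gamma=(h,v)$ of $S$ and a finite set $D$ of examples, and it conjectures $h$. In the first round $\gamma$ is the initial configuration and $D$ is empty. Incoming examples which belong to $D$ are discarded. The others are *accepted*, and those accepted in the present round are denoted by $z_1,z_2,\dots$.

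For $t\ge K$ put $W_t:=\{z_{t-K+1},\dots,z_t\}$. This set has at least $2n$ members. An *arrangement* of $W_t$ is a word listing each member once. On accepting $z_t$, $T$ makes the following tests.

- If $t=K$, it runs $S$ from $\gamma$ on every arrangement $u$ of $W_K$.
- If $t>K$, it considers every arrangement $u=bu'$ of $W_t$ in which $b$ has length $n-1$ and does not contain $z_t$. It runs $S$ from $(h,b)$ on $u'$.

If all runs are quiet, the round continues. Otherwise $T$ *commits* the first $u$ whose run is not quiet. The next round begins with the final configuration of that run and with the set $D\cup W_t$.

*Quiet words.* Suppose that all tests of a round up to $t\ge K$ were quiet. Then $S$ is quiet from $\gamma$ on every repetition-free word over $W_K$, since such a word is a prefix of an arrangement. Moreover,
$$S(h,y)=h\quad\text{for every repetition-free word $y$ of length $n$ over $W_t$.}\tag{3.1}$$
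For $t=K$, the word $y$ is a suffix of a tested arrangement. Let $t>K$. If $y$ does not contain $z_t$, it is a word over $W_{t-1}$ and we use induction. If it contains $z_t$, it is a suffix of an arrangement whose first $n-1$ entries lie outside $y$, and this arrangement was tested.

*Joining the runs.* Let $Z$ be the sequence of examples accepted in all rounds, either up to some moment or in the whole process. Fix a selection for $Z$ by Lemma 3.2. To an arrangement $u$ tested at step $t$ of some round we attach a word $P$. If $t=K$, then $P$ is empty. If $t>K$ and $u=bu'$, then $P$ consists of the entries at selected positions among $z_1,\dots,z_{t-1}$, in order, with the members of $b$ omitted.

We claim that for $t>K$ the strategy $S$ is quiet on $Pb$ from $\gamma$. The word $Pb$ is repetition-free. Any $K$ consecutive positions among $1,\dots,t-1$ contribute at least $(2n-1)-(n-1)=n$ entries to $P$. Therefore:

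- the first $n$ entries of $P$ lie in $W_K$;
- any $n$ consecutive entries of $P$ lie in some $W_{t'}$ with $K\le t'<t$;
- the last $n$ entries of $P$ lie in $W_{t-1}$, as do the entries of $b$.

The first fact covers the first $n$ steps, and (3.1) covers all later steps. This proves the claim.

Consequently, for every $t\ge K$, reading $Pu$ from $\gamma$ consists of a possibly empty quiet part followed by exactly the run which $T$ tests. For a round which never ends, let $P$ consist of all its selected entries. The same argument shows that $S$ is quiet on this $P$ from $\gamma$.

*All tests are defined.* Assume this for all earlier steps, and let $u$ be tested at the present step of round $j$. Take $Z$ up to this moment and form
$$P_1u_1\cdots P_{j-1}u_{j-1}Pu,$$
where $u_i$ is the arrangement committed in round $i$, and $P_i$ and $P$ are the attached words. An example occurs at most once in $P_1,\dots,P_{j-1},P$ together, since it has only one selected position. It occurs at most once in $u_1,\dots,u_{j-1},u$ together, since committed examples are discarded afterwards. Thus $S$ is defined on this word, and its computation ends with the run being tested.

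*Convergence.* Now take the whole sequence $Z$, and form $Y:=P_1u_1P_2u_2\cdots$. If round $j$ never ends, $Y$ ends with the infinite word $P_j$. As before, no example occurs more than twice in $Y$.

Every example $y$ of $f$ occurs in $Z$, because its first occurrence is accepted. Let its selected position lie in round $i$. Then either $y$ occurs in $P_i$, or that round ends at a step $t$ with $y\in W_t$, and $y$ occurs in $u_i$. Hence $Y$ is a $2$-presentation of $f$.

On $Y$ the strategy $S$ changes its hypothesis within each $u_i$. So there is a last round. Its hypothesis $h$ is the limit of $S$ on $Y$, and $\varphi_h=^af$.

*The memory of $T$.* The state contains $\gamma$, $D$, a flag telling whether step $K$ of the round has been reached, and a buffer. The buffer holds the last $K-1$ accepted examples of the round, or all of them if there are fewer. Whenever it holds $K-1$ examples and these are the last $K-1$ entries of the presentation, it is replaced by a fixed symbol. Its contents can then be read from the next window. Thus a window of length $K$ suffices.

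In the last round $D$ is a fixed finite set, so only finitely many entries are discarded. Eventually the flag is constant and the buffer is always the fixed symbol. Hence the state converges. $\square$

The strategy $T$ cannot tell whether an example is new, and it never computes the selection. It gets by because every example has two occurrences available in $Y$. One accounts for the part of the input which $T$ has forgotten, and the other is reserved for a change of hypothesis. The next section shows that the second occurrence is indispensable.

## 4. Separations against Finitely Many Anomalies

All separations use one family of self-describing functions.

DEFINITION 4.1. A *label* is the *blank* $\square$, a *mark* $\mu_{\alpha,i}$ or a *separator* $\nu_{\alpha,i}$, where $\alpha\in\{0,1\}$ is its *bit* and $i\in N$ its *index*. The following pairs of labels *clash*, and no others:

(1) two marks with different indices;

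(2) two different separators;

(3) a mark and a separator with different bits.

A value $\langle0,e,\tau,\lambda\rangle$ is *ordinary*, with *program* $e$, *tag* $\tau$ and label $\lambda$. Here $\tau$ is a finite sequence of numbers. Values $\langle1,e,\tau,\rho\rangle$ are *tail* values, and values $\langle2,\tau\rangle$ are *closing* values. Two examples *clash* if their values are ordinary and have the same tag and clashing labels.

DEFINITION 4.2. A finite or infinite sequence $g$ is *$e$-regular* if each $g(x)$ is ordinary with program $e$ and a tag of length at most $x$, and no two examples of $g$ clash. The set $B\subseteq\mathcal R$ consists of

(1) the total $e$-regular functions $f$ with $\varphi_e=f$, for all $e$;

(2) the functions formed by a finite $e$-regular sequence $\tau$ followed by the constant value $\langle2,\tau\rangle$, for all $e$.

The *basic strategy* conjectures the program of the first ordinary example it reads. When it reads a closing value, it switches permanently to a program for the function of kind (2) described by that value. It identifies $B$ from all presentations.

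The tags in a finite $e$-regular $\tau$ are shorter than $\tau$. Hence the examples of $\tau$ do not clash with examples whose tag is $\tau$.

For a fixed finite $r'$, an *$(e,\tau)$-word* is a word of examples $(x,\langle0,e,\tau,\lambda\rangle)$ with $x\ge|\tau|$, in which equal arguments have equal values and no example occurs more than $r'$ times. The next lemma is a locking sequence argument in the manner of [3].

LEMMA 4.1. *Let $T$ witness $B\in ITE^*_{n'}(r')$, where $r'$ is finite, and let $k_0\in N$. There are $e$, a finite $e$-regular $\tau$ with $|\tau|\ge k_0$, and a word $\sigma$ consisting of the examples of $\tau$, each between one and $r'$ times, with the following property. After reading $\sigma$, $T$ is quiet on every finite or infinite $(e,\tau)$-word in which no two entries at distance less than $n'$ clash.*

PROOF. By the recursion theorem we define $\varphi_e$ as the union of the sequences $\tau$ constructed below. Start with $k_0$ ordinary values having program $e$, empty tag and blank label, and let $\sigma$ list their examples once.

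At each stage, search by dovetailing for a finite $(e,\tau)$-word $u$ without any clash such that $T$, reading $\sigma u$, changes its hypothesis within $u$. If one is found, extend $\tau$ up to the largest argument in $u$. Use the values given by $u$, and fill the gaps with $\langle0,e,\tau,\square\rangle$. The extension is $e$-regular. Append to $\sigma$ first $u$ and then the examples filling the gaps.

If every search succeeds, then $\varphi_e\in B$, and the words $\sigma$ form an $r'$-presentation on which $T$ does not converge. So some search fails. Fix $\tau$ and $\sigma$ at that stage, and let $h$ be the hypothesis after $\sigma$.

For every finite $(e,\tau)$-word $u$ without clashes, $\sigma u$ begins an $r'$-presentation of a function of kind (2). Hence $T$ is defined on $\sigma u$, and is therefore quiet on $u$. In particular, $T(h,u)=h$ if $u$ has length $n'$. For a word as in the statement, the first conclusion covers the first $n'$ steps and the second covers every later step. $\square$

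THEOREM 4.2. $ITE_2^0(*)\not\subseteq ITE_1^*(1)$.

PROOF. For a finite $e$-regular $\tau$ and a bit $\alpha$, let $f_{e,\tau,\alpha}$ extend $\tau$ by the values $\langle0,e,\tau,\mu_{\alpha,i}\rangle$ at $|\tau|+i$, for $i\in N$. Let $U$ consist of $B$ and all these functions.

A $2$-strategy follows the basic strategy until its window contains a clash, which never happens on $B$. A $*$-presentation of $f_{e,\tau,\alpha}$ eventually contains only examples with tag $\tau$, and infinitely many different ones, so a clash appears. Any clash reveals $e$, $\tau$ and $\alpha$, and the strategy switches permanently to a program for $f_{e,\tau,\alpha}$. Thus $U\in ITE_2^0(*)$.

Suppose that $T$ witnesses $U\in ITE_1^*(1)$, and take $e,\tau,\sigma$ from Lemma 4.1. After $\sigma$, $T$ is quiet on the remaining examples of $f_{e,\tau,0}$ and on those of $f_{e,\tau,1}$, listed in increasing order. So it converges to the same program for two functions which differ almost everywhere. This is impossible. $\square$

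For finite bounds we hide one bit in a finite part of the function. That bit tells which of the sets $U_0,U_1$ of Theorem 2.2 the rest of the function is taken from. Fix $n\ge2$ and finite $r,r'$.

DEFINITION 4.3. A *pattern* of *width* $d\ge0$ consists of *places* $0,\dots,\ell-1$, two labellings $\lambda_0,\lambda_1$ of the places, and words $P_0,P_1,R$ of places, such that

(a) for each $\alpha$, every place occurs between one and $r'$ times in $P_\alpha R$, and no two entries of $P_\alpha$ at distance at most $d$ have clashing labels under $\lambda_\alpha$;

(b) $P_0$ and $P_1$ end in the same word of length $d$, and $\lambda_0,\lambda_1$ agree on the places of that word and of $R$.

Suppose that a pattern of width $d_k$ is given effectively for each $k\in N$. For an $e$-regular $\tau$ of length $k$, a bit $\alpha$ and $w\in U_\alpha$, use the $k$-th pattern to extend $\tau$ to a function $f=f_{e,\tau,\alpha,w}$ by
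$$f(k+p):=\langle0,e,\tau,\lambda_\alpha(p)\rangle\quad(p<\ell),\qquad f(k+\ell+i):=\langle1,e,\tau,w[i]\rangle\quad(i\in N).$$
The examples at $k,\dots,k+\ell-1$ are the *pattern examples*. We identify them with their places.

In an $r$-presentation of $f$, the *alarm* is the first step at which the window of length $n$ contains a tail example or a clash. The *hidden part* $H$ is the word read before that step. The *record* is the set of pattern examples read at or after that step. Every pattern example missing from the record occurs in $H$, and every recorded example occurs at most $r-1$ times in $H$.

We call the family of patterns *readable* if a total recursive rule, given $k$ and the record, returns $\alpha$ for every such $f$ and every $r$-presentation of it.

LEMMA 4.3. *Given a readable family, let $U$ consist of $B$ and all $f_{e,\tau,\alpha,w}$. Then $U\in ITE^0_n(r)$. If $n'\le d_k+1$ for almost all $k$, then $U\notin ITE^*_{n'}(r')$.*

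PROOF. An $n$-strategy follows the basic strategy until an alarm occurs, which never happens on $B$. On $f_{e,\tau,\alpha,w}$ the alarm does occur. It reveals $e$ and $\tau$, since only pattern examples can clash. From then on the strategy stores

- $e$, $\tau$ and the record collected so far, to which it applies the rule to get a bit $\beta$;
- the number $w(0)$, as soon as it has read a tail example;
- a finite sequence $\rho$, initially empty.

When a tail example containing $w[i]$ arrives and $\beta=1$, it removes the trailing zeros from $w[i]$ and replaces $\rho$ by the result if that is longer. It conjectures the function built from $e,\tau,\beta$ and $w'$. Here $w'=\varphi_{w(0)}$ if $\beta=0$, and $w'=\rho0^\infty$ if $\beta=1$. A fixed program is used until $w(0)$ is known.

The record stabilizes, and then $\beta=\alpha$. If $\alpha=0$, then $\rho$ no longer changes and $w'=w$. If $\alpha=1$, then $\rho$ converges to the shortest sequence with $\rho0^\infty=w$. In both cases the state converges and its conjecture is correct.

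Now suppose that $T$ witnesses $U\in ITE^*_{n'}(r')$. Take $e,\tau,\sigma$ from Lemma 4.1, with $k=|\tau|$ so large that $n'\le d_k+1$. By (a), the word $\sigma P_\alpha R$ followed by the tail examples in increasing order is an $r'$-presentation of $f_{e,\tau,\alpha,w}$. Also by (a), $T$ is quiet on $P_\alpha$ after $\sigma$. By (b), its configuration after $\sigma P_\alpha R$ is therefore the same for both values of $\alpha$.

The tail examples can be computed from $w$ without knowing $\alpha$. Given $w\in U_0\cup U_1$, run $T$ on them from this common configuration. Translate each hypothesis $h$ into a program which, on input $i$, extracts the last entry of the sequence $\rho$ from $\varphi_h(k+\ell+i)=\langle1,e,\tau,\rho\rangle$. The translated hypotheses converge to a program for $w$ with finitely many anomalies. This contradicts Theorem 2.2. $\square$

THEOREM 4.4.

(1) *Let $n,n',r,r'\ge1$ be finite. If $ITE^0_n(r)\subseteq ITE^*_{n'}(r')$, then*
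$$(n-1)\,r'\le(n'-1)\,r\qquad\text{and}\qquad(n-1)(r'-1)\le(n'-1)(r-1).$$

(2) $ITE_2^0(1)\not\subseteq ITE^*(2)$.

PROOF. For $n=1$ there is nothing to prove in (1), so let $n\ge2$. We construct two kinds of patterns, for given $k$ and $d$. In both, every mark in $\lambda_\alpha$ has bit $\alpha$. Call an entry of $H$ *marked* if it is a pattern example labelled by a mark.

The word $H$ contains only examples of $\tau$ and pattern examples, and no two of its entries at distance less than $n$ clash. So two successive marked entries with different indices have at least $n-1$ unmarked entries between them. This gives the following fact.

$(\dagger)$ *If the marked entries of $H$ have $L+1$ different indices, then $H$ has at least $L(n-1)$ unmarked entries.*

*First pattern.* Suppose $(n-1)r'>dr$. Put $J:=rk+n$ and $L:=r'J$. Take single places $M_1,\dots,M_L$, where $\lambda_\alpha$ labels $M_i$ by $\mu_{\alpha,i}$. Take also disjoint blocks $C_1,\dots,C_J$ of $d$ blank places each. A block is written in a word by listing its places in increasing order. Let $R$ be empty, and
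$$P_0=P_1:=M_1C_{j(1)}M_2C_{j(2)}\cdots M_LC_{j(L)},\qquad j(i):=\lceil i/r'\rceil.$$
Conditions (a) and (b) hold, since successive marks are at distance $d+1$.

Suppose that the record contains no mark. Then all $M_i$ occur in $H$. There are at most $rk+rdJ$ unmarked entries in $H$, whereas $(\dagger)$ requires at least
$$(L-1)(n-1)\ge J(dr+1)-(n-1)=rdJ+rk+1.$$
So the record contains a mark, and the rule returns its bit.

*Second pattern.* Suppose $d\ge1$ and $(n-1)(r'-1)>d(r-1)$. Then $r'\ge2$. Put
$$A:=r(k+d),\qquad J:=A+(A+1)rd+(A+2)d,\qquad L:=(r'-1)J.$$
Take the following disjoint blocks of $d$ places each:

- $M_0,\dots,M_L$, where $\lambda_\alpha$ labels every place of $M_i$ by $\mu_{\alpha,i}$;
- $E_{\beta,j}$ for $\beta\in\{0,1\}$ and $1\le j\le J$, labelled by $\nu_{\beta,j}$ in both labellings;
- a blank block $C$.

Let $R$ list all the blocks $E_{\beta,j}$ once, and put
$$P_\alpha:=M_0E_{\alpha,j(1)}M_1E_{\alpha,j(2)}\cdots E_{\alpha,j(L)}M_LC,\qquad j(i):=\lceil i/(r'-1)\rceil.$$
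Each $E_{\alpha,j}$ occurs $r'-1$ times in $P_\alpha$ and once in $R$. Entries of $P_\alpha$ at distance at most $d$ lie in one block or in two adjacent blocks, so they do not clash. Thus (a) and (b) hold.

Call a block *incomplete* if one of its examples is missing from the record. The rule returns the bit of a recorded mark if there is one. Otherwise it returns $0$ if more than $A+1$ of the blocks $E_{0,j}$ are incomplete, and $1$ if not. To verify the rule, suppose that no mark is recorded. We show that at most $A+1$ blocks $E_{1-\alpha,j}$ are incomplete, and at least $A+2$ blocks $E_{\alpha,j}$ are.

At most $A$ entries of $H$ are examples of $\tau$ or of $C$. They cut $H$ into at most $A+1$ pieces, and adjacent entries of a piece do not clash. An example of $E_{1-\alpha,j}$ clashes with every pattern example outside $E_{1-\alpha,j}$ and $C$. So a piece which meets $E_{1-\alpha,j}$ lies entirely within that block. Hence at most $A+1$ of the blocks $E_{1-\alpha,j}$ meet $H$, and the others are complete.

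Let $c$ be the number of incomplete blocks $E_{\alpha,j}$. A complete block contributes at most $(r-1)d$ entries to $H$, and any block contributes at most $rd$. Thus the number of unmarked entries of $H$ is at most
$$A+(A+1)rd+(r-1)dJ+cd.$$
All the blocks $M_i$ occur in $H$. By $(\dagger)$ the same number is at least
$$L(n-1)=J(r'-1)(n-1)\ge(r-1)dJ+J.$$
Therefore $cd\ge J-A-(A+1)rd=(A+2)d$, and $c\ge A+2$. The rule is correct.

*Conclusion.* For (1), put $d_k:=n'-1$ for all $k$. If the first inequality fails, use the first pattern. If it holds and the second fails, then $d_k\ge1$ and we use the second pattern. In either case Lemma 4.3 gives a set in $ITE^0_n(r)\setminus ITE^*_{n'}(r')$.

For (2), take $n=2$, $r=1$ and $r'=2$. The hypothesis of the second pattern now holds for every $d\ge1$. Use it with $d_k:=k+1$. Lemma 4.3 gives a single set in $ITE_2^0(1)$ which lies outside $ITE^*_{n'}(2)$ for every $n'$. $\square$

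The second pattern rests on inference from absence. If every example comes exactly once, an example which never arrives must already have passed, and so it tells the strategy something about what it has forgotten. A presentation with one more occurrence available removes this evidence by showing all the separators in $R$. No length of window recovers it.

## 5. The Resulting Hierarchies

We now combine the simulations and the separations.

THEOREM 5.1. *Let $a\in N\cup\{*\}$.*

(1) *$ITE^a(r)=ITE^a(2)$ for all finite $r\ge2$, and*
$$IT^{arb,a}=ITE^a(\infty)\subsetneq ITE^a(*)\subsetneq ITE^a(2)\subsetneq ITE^a(1).$$
*Each strict inclusion is witnessed by a set which belongs to the larger type without anomalies, and does not belong to the smaller type even with finitely many anomalies.*

(2) *For every finite $r$, the types $ITE_n^a(r)$ increase strictly with $n$. In contrast,*
$$ITE^a_1(*)\subsetneq ITE^a_2(*)=ITE^a_3(*)=\cdots,\qquad ITE^a_1(\infty)=ITE^a_2(\infty)=\cdots.$$

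(3) *The types $ITE^a_n(r)$ with $n\ge2$ and $r$ finite are pairwise distinct.*

PROOF. (1) The equalities follow from Theorem 3.3 and Theorem 3.1 (3), and the inclusions from the definitions. Since $ITE^*(\infty)=ITE_1^*(1)$, Theorem 4.2 gives the first separation. By Theorem 3.1 (2),
$$ITE^*(*)=ITE_2^*(*)\subseteq ITE^*_2(2),$$
while $ITE_3^0(2)\not\subseteq ITE_2^*(2)$ by Theorem 4.4 (1). This gives the second separation. The third is Theorem 4.4 (2).

(2) For finite $r$, apply Theorem 4.4 (1) with $r'=r$. The other assertions follow from Theorems 3.1 and 4.2.

(3) Suppose $ITE^a_n(r)=ITE^a_{n'}(r')$. Applying Theorem 4.4 (1) in both directions gives
$$(n-1)r'=(n'-1)r,\qquad(n-1)(r'-1)=(n'-1)(r-1).$$
Subtraction yields $n=n'$, and then $r=r'$ because $n\ge2$. $\square$

COROLLARY 5.2. *Let $a\in N\cup\{*\}$ and $n\ge2$, and let $r,r'$ be finite. Let $n^\circ$ be the least $n'$, if there is one, with $ITE^a_n(r)\subseteq ITE^a_{n'}(r')$.*

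(1) *$n^\circ$ exists if and only if $r\ge2$ or $r'=1$.*

(2) *If $r'$ divides $r$, then $n^\circ=1+\lceil(n-1)r'/r\rceil$. In particular, $ITE_n(r)\subseteq ITE^{arb}_{m,n'}$ for $m,n'\ge1$ if and only if $n-1\le r(n'-1)$.*

(3) *If $r\ge2$, then*
$$1+(n-1)\max\Big(\frac{r'}{r},\frac{r'-1}{r-1}\Big)\ \le\ n^\circ\ \le\ 2r'\Big(1+\Big\lceil\frac{n-1}{\lfloor r/2\rfloor}\Big\rceil\Big).$$
*If also $n>r$, then $(n-1)r'/r<n^\circ\le10(n-1)r'/r$.*

PROOF. The lower bounds, and the non-existence for $r=1<r'$, follow from Theorem 4.4 (1). The upper bound in (2) is Theorem 3.1 (1), and the last assertion of (2) uses Theorem 2.1.

For the upper bound in (3), put $n_1:=1+\lceil(n-1)/\lfloor r/2\rfloor\rceil$. Theorems 3.1 (1) and 3.3 give
$$ITE^a_n(r)\subseteq ITE^a_{n_1}(2)\subseteq ITE^a_{2r'n_1}(r').$$
If $n>r$, then $\lfloor r/2\rfloor\ge r/3$ gives $n_1\le2+3(n-1)/r\le5(n-1)/r$. The existence asserted in (1) follows from (2) and (3). $\square$

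We have not determined the exact value of $n^\circ$ in general when $r\ge2$ and $r'$ does not divide $r$. For example, when $r=2$ and $r'\ge3$, our bounds place it between $(r'-1)(n-1)+1$ and $2r'n$.
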